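\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathcal{HH}}
\newcommand{\bc}{\mathsf{Broadcast}}
\newcommand{\scan}{\mathsf{Scan}}
\newcommand{\tv}[2]{\Vert #1-#2\Vert_{TV}}

\title{Unbounded Interactivity in Locally Private Hypothesis Testing}
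\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much interaction a locally differentially private test can put to use. Joseph, Mao, Neel, and Roth showed that one round is optimal when both hypotheses are convex. We show that when only one of them is convex, \emph{any} limit on the number of rounds can cost an exponential factor. For every large $k$ and every $r$, there is a testing problem that a fully interactive $\eps$-locally private protocol solves with $O(k/\eps^2)$ users, but for which every $r$-round protocol needs more than $2^k/\eps^2$ users, even if it queries every user in every round. In particular, full interactivity is exponentially more powerful than sequential interactivity for problems with a one-bit answer.

Such a gap between the two models was previously known for a search problem whose records are at least doubly exponentially long in $k$. Our method also removes the need for long records in search problems. We give a problem on $d$-bit records that takes $O(\log(d)/\eps^2)$ users with unlimited interaction, and $\Theta(d/\eps^2)$ users with any number of rounds from $1$ to $2^{\Omega(d)}$.

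Finally, we show that if one hypothesis is a single distribution, then a noninteractive test is optimal up to a squared logarithm, whatever the other hypothesis is. These results determine which combinations of simple, convex, and arbitrary hypotheses allow interaction to give more than a polylogarithmic gain.
\end{abstract}

\section{Introduction}

In the local model of differential privacy~\cite{DMNS06,KLNRS11}, each user randomizes her own record before anyone else sees it. The analyst pays for this protection with a larger number of users. She can often lower that number by letting later questions depend on earlier answers, but each round of questions takes time and requires users to stay reachable. It is therefore important to know which tasks need interaction, and how much of it they need.

Joseph, Mao, Neel, and Roth~\cite{JMNR19} proved two kinds of results about this question. They showed that \emph{fully interactive} protocols, which may return to a user many times, can need polynomially fewer users than \emph{sequentially interactive} protocols, which may not. They also showed that for testing between two convex sets of distributions, no form of interaction improves on a single round by more than a constant factor. Joseph, Mao, and Roth~\cite{JMR20} then made the first gap exponential: the \emph{hidden layers} problem takes $O(k/\eps^2)$ users with full interactivity and $\Omega(2^k/\eps^2)$ users with sequential interactivity.

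This separation leaves three questions open. First, hidden layers is a search problem with a vast number of correct answers, each of them very long. It does not tell us whether the gap can occur in hypothesis testing, where the answer is one bit. Second, its records are at least doubly exponentially long in $k$, so the lower bound is tiny compared to the length of a record. Third, it says little about how many rounds a fully interactive protocol needs. An $r$-round protocol with $n$ users can be simulated sequentially with $O(nr)$ users~\cite{JMNR19}, so the separation gives $n=\Omega(2^k/(r\eps^2))$, which is vacuous once $r\ge 2^k$. It was thus possible that some number of rounds, depending only on the number of users, is always enough.

\subsection{Our Results}

We answer all three questions with one construction. Throughout, records are drawn i.i.d.\ from an unknown distribution, $0<\eps\le 1$, and a protocol solves a problem if it is correct with probability at least $2/3$ on every instance.

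\paragraph{Hypothesis Testing}
Suppose that some fully interactive $\eps$-locally private protocol distinguishes two sets of distributions $H_0$ and $H_1$ using $n$ users.
\begin{enumerate}
\item \textbf{Lower Bounds}: A test with a limited number of rounds can need $2^{\Omega(\eps^2n)}/\eps^2$ users, however large the limit is. Precisely, for every large $k$ and every $r$ there are a convex $H_0$ and a finite $H_1$ that can be distinguished with $O(k/\eps^2)$ users, but not with $2^k/\eps^2$ users in $r$ rounds (Corollary~\ref{cor:test}). The same gap follows between full and sequential interactivity.
\item \textbf{Upper Bounds}: If $H_0$ is a single distribution and $H_1$ is arbitrary, then one round and $O(n\log^2(2+\eps^2n))$ users suffice (Theorem~\ref{thm:simple}).
\end{enumerate}
Together with~\cite{JMNR19}, this gives a dichotomy. One round is nearly optimal if both hypotheses are convex or if either is simple. For every other combination of simple, convex, and arbitrary hypotheses, any fixed number of rounds can be exponentially far from optimal.

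\paragraph{Short Records}
The testing problem is built on a search problem, \emph{Hidden Handshake}, whose records are short. With $d$-bit records it can be solved by $O(\log(d)/\eps^2)$ users. For a constant $\gamma>0$, every protocol with at most $2^{\gamma d}$ rounds needs $\Omega(d/\eps^2)$ users (Corollary~\ref{cor:short}). This bound is tight, because $O(d/\eps^2)$ users suffice to learn the entire instance in one round.

\paragraph{Rounds versus Users}
Both problems have a parameter $T$, and we determine their whole tradeoff over a wide range of $r$. With $r$ rounds, the sample complexity is $\Theta(\log(T/r)/\eps^2)$.

\medskip
Our problems are artificial, as are those of~\cite{JMNR19,JMR20}. Also, we do not obtain a one-bit answer and short records at the same time: two of the four kinds of record in the testing problem are very long. Whether a testing problem on $d$-bit records can have a gap of $\mathrm{polylog}(d)$ versus $d^{\Omega(1)}$ remains open.

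\subsection{Related Work}

Kasiviswanathan et al.~\cite{KLNRS11} separated noninteractive from interactive local privacy and related the local model to statistical queries. Duchi, Jordan, and Wainwright~\cite{DJW13} introduced sequential interactivity, and Duchi and Rogers~\cite{DR19} proved estimation lower bounds that allow repeated queries. The closest works to ours are~\cite{JMNR19} and~\cite{JMR20}. The latter also proves a hierarchy of rounds, for sequentially interactive protocols. For uniformity testing, it is known that sequential interaction does not improve on one round with public coins~\cite{ACFT19,AJM20,ACLST22}. Feldman~\cite{F17} showed that nonadaptive randomized statistical queries suffice, up to polynomial factors, for testing against a single distribution. Theorem~\ref{thm:simple} is an analogue for fully interactive protocols with only a logarithmic loss.

The hidden layers problem was proposed by Braverman~\cite{B13}. The lower bound of~\cite{JMR20} is a reduction to the communication lower bound that Ganor, Kol, and Raz~\cite{GKR16b} proved for it. Information and communication have also been separated for Boolean functions~\cite{GKR16a,RS18}. Those separations bound what the two players learn from each other, whereas a locally private protocol must limit what an outside observer learns, so they do not directly give locally private tests. See~\cite{BK18,GYZ26} for compression schemes that limit the size of such separations.

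We borrow several ideas. Hidden Handshake is a variant of hidden layers in which the two layers are adjacent and their position is known to the users, though not to the analyst. The protocol that solves it follows~\cite{JMNR19,JMR20}. We pass from search to testing with labels that are split between two parties, as in~\cite{GKR16a,RS18,ABB16}, and like~\cite{GKR16a,RS18} we use a form of Shearer's inequality. Lemma~\ref{lem:chi} is a fully interactive form of the group privacy bound of Bun, Nelson, and Stemmer~\cite{BNS18}. The main new ingredient is the lower bound in Section~\ref{sec:lb}, which is direct and uses no result from communication complexity.

\section{Preliminaries}

There are $n$ users, and user $i$ holds a record $x_i$ from a finite domain $\X$. A \emph{randomizer} is a randomized map from $\X$ to a set of messages. As in the lower bound of~\cite{JMNR19}, we write the proofs for discrete message sets.

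\begin{definition}
A \emph{protocol} proceeds in rounds. In each round it uses its public coins and all earlier messages to select a set of users and a randomizer for each of them. Each selected user applies the randomizer to her record, with fresh randomness, and publishes the result. The \emph{transcript} $\Pi$ consists of the coins and the messages, and the output is a function of $\Pi$. The protocol is \emph{$\eps$-locally private} if, for every value of the coins, changing one record changes the probability of each transcript by a factor of at most $e^\eps$.
\end{definition}

A protocol is \emph{noninteractive} if it has one round. It is \emph{sequentially interactive} if no user speaks twice, in which case we may assume it has at most $n$ rounds. Protocols with no restriction are \emph{fully interactive}. In~\cite{JMNR19} only one user speaks per round, and allowing more only strengthens our lower bounds.

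\begin{example}[Randomized Response~\cite{W65}]\label{ex:rr}
Let $\tau=\frac{e^\eps-1}{e^\eps+1}\ge\eps/3$. On input $z\in[-1,1]$, the randomizer $\mathsf{RR}(z)$ outputs a random sign with mean $\tau z$. It is $\eps$-private because $\frac{1+\tau}{1-\tau}=e^\eps$. By Hoeffding's inequality, for any $g:\X\to[-1,1]$, one round with $O(\log(2/\eta)/(\gamma^2\eps^2))$ users estimates the mean of $g$ to within $\gamma$ with probability $1-\eta$.
\end{example}

Fix the public coins. Grouping the messages by sender gives
\begin{equation}\label{eq:factor}
\P[\Pi=\pi\mid x_1,\dots,x_n]=\prod_{i=1}^n f_i^\pi(x_i),
\end{equation}
where $f_i^\pi(x)$ is the product of the probabilities of user $i$'s messages in $\pi$ when her record is $x$. If the protocol is $\eps$-locally private and $\pi$ can occur, then $e^{-\eps}\le f_i^\pi(x)/f_i^\pi(x')\le e^\eps$ for all $i,x,x'$. Both facts also hold for prefixes of the transcript. They bound what a transcript can reveal, regardless of the number of rounds.

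\begin{lemma}\label{lem:chi}
Let $P$ and $Q$ be the transcript distributions of an $\eps$-locally private protocol under any two distributions on $\X^n$. Then $\sum_\pi P(\pi)^2/Q(\pi)\le e^{\eps^2n}$.
\end{lemma}
\begin{proof}
The left side is jointly convex in $(P,Q)$, so we may assume that $P$ and $Q$ come from fixed datasets $x$ and $x'$. Let $\ell_i(\pi)=f_i^\pi(x_i)/f_i^\pi(x_i')$. For every $I\subseteq[n]$ we have $\E_Q\prod_{i\in I}\ell_i=1$, because $Q\prod_{i\in I}\ell_i$ is the transcript distribution on the dataset that agrees with $x$ on $I$ and with $x'$ elsewhere. Since $(\ell_i-e^{-\eps})(e^\eps-\ell_i)\ge0$, we have $\ell_i^2\le2\cosh(\eps)\ell_i-1$. Multiplying these inequalities and expanding the product,
\[
\sum_\pi\frac{P(\pi)^2}{Q(\pi)}=\E_Q\prod_i\ell_i^2\le\E_Q\prod_i\big(2\cosh(\eps)\ell_i-1\big)=(2\cosh\eps-1)^n\le e^{\eps^2n}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:decouple}
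Let $Z$ be a random instance, let the dataset be drawn from a distribution that depends on $Z$, and let $\Pi$ be the transcript of an $\eps$-locally private protocol. Let $\Pi'$ have the same distribution as $\Pi$ and be independent of $Z$. Then $I(Z;\Pi)\le\eps^2n$ (in nats), and for every event $E$,
\[
\P[(Z,\Pi)\in E]\le\sqrt{e^{\eps^2n}\cdot\P[(Z,\Pi')\in E]}.
\]
\end{corollary}
\begin{proof}
Let $R(z,\pi)=\P[\Pi=\pi\mid Z=z]/\P[\Pi=\pi]$. By Lemma~\ref{lem:chi}, $\E R(Z,\Pi)=\E R(Z,\Pi')^2\le e^{\eps^2n}$. The first statement follows from Jensen's inequality applied to $I(Z;\Pi)=\E\ln R(Z,\Pi)$. The second follows from Cauchy--Schwarz applied to $\P[(Z,\Pi)\in E]=\E[R(Z,\Pi')\one_E(Z,\Pi')]$.
\end{proof}

\section{Separating Bounded and Unbounded Interactivity}\label{sec:search}

In this section we define the search problem behind our separations and determine how its sample complexity depends on the number of rounds.

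Informally, the analyst must write a long string, of which only two adjacent symbols matter. All users know where these symbols are, and the analyst does not. Half of the users hold a rule that dictates the first symbol as a function of everything before it. The other half hold a rule that dictates the second symbol in the same way. With enough rounds, the analyst can write the string from left to right and ask for each symbol in turn. Users answer with pure noise except at their own position, so the analyst gets both symbols right without ever learning where they are. With fewer rounds, we show that she has to learn many bits of the position.

\subsection{The Hidden Handshake Problem}

The problem has integer parameters $T\ge1$ and $L$. We always assume that $L$ exceeds a sufficiently large absolute constant. Let $q$ be the least power of two that is at least $L^9$.

An \emph{item} is a nonempty string over $[q]$ of length at most $2T$. For an item $v$, let $v^-$ be $v$ with its last symbol removed. A \emph{rule} is a function $\alpha$ from strings of length less than $2T$ to $[q]$. It \emph{accepts} the item $v$ if the last symbol of $v$ is $\alpha(v^-)$. To keep records short, we use a small family of rules that behave like random ones. It is obtained by sampling, as in Newman's theorem~\cite{N91}, and we defer the calculation to Appendix~\ref{app:rules}.

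\begin{lemma}\label{lem:rules}
There is a list $\K$ of at most $T\cdot2^{O(L)}$ rules such that a uniformly random $\alpha\in\K$ has the following properties.
\begin{enumerate}
\item Each item is accepted with probability at most $2/q$.
\item For each set of at most $q$ items, the probability that $\alpha$ accepts at least $4L$ of them is at most $2e^{-4L}$.
\end{enumerate}
\end{lemma}

\begin{definition}
An instance of \emph{Hidden Handshake} $\hh(T,L)$ is a triple $Z=(t,\alpha,\beta)\in[T]\times\K\times\K$. We call $t$ its \emph{location}. A string $s\in[q]^{2T}$ is \emph{valid} if $\alpha$ accepts the prefix $s_{\le2t-1}$ and $\beta$ accepts the prefix $s_{\le2t}$. The data distribution is uniform on the two records $(1,t,\alpha)$ and $(2,t,\beta)$, and the goal is to output a valid string.
\end{definition}

We call the first entry of a record its \emph{role}. A rule is stored as an index into $\K$, so a record has $O(L+\log T)$ bits.

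\subsection{An Upper Bound for Protocols with Many Rounds}

The protocol is built from a one-round subroutine, $\bc(U,m)$. Here $U$ is a group of users, and $m:\X\to\{0,1\}^k\cup\{\perp\}$ assigns to each record a $k$-bit message or silence. Fix a code $\mathsf{Enc}:\{0,1\}^k\to\{\pm1\}^U$ with distance at least $|U|/4$. One exists for $|U|\ge6k$ by the Gilbert--Varshamov bound. User $i$ publishes $\mathsf{RR}(\mathsf{Enc}(m(x_i))_i)$, or a uniformly random sign if $m(x_i)=\perp$. The analyst returns a message whose codeword is nearest to the published signs.

\begin{lemma}\label{lem:bc}
There is a constant $C$ such that the following holds whenever $k\ge1$ and $|U|\ge Ck/\eps^2$. Suppose that the records of the users in $U$ are independent, and that some message $m^*$ satisfies
\[
\P[m(x_i)=m^*]-\P[m(x_i)\notin\{m^*,\perp\}]\ge1/20\qquad\text{for all }i\in U.
\]
Then $\bc(U,m)$ returns $m^*$ with probability at least $0.99$.
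\end{lemma}
\begin{proof}
Let $y_i$ be the published signs. The variables $y_i\cdot\mathsf{Enc}(m^*)_i$ are independent signs with mean at least $\tau/20$. Another codeword is at least as near as $\mathsf{Enc}(m^*)$ only if these variables have a nonpositive sum over the coordinates where the two codewords differ. By Hoeffding's inequality this has probability at most $\exp(-|U|\tau^2/3200)$. A union bound over the $2^k$ codewords finishes the proof.
\end{proof}

Algorithm~\ref{alg:scan} first narrows the location down to a block that it has enough rounds to cover, and then goes through that block one symbol at a time. Every record that is not mentioned in a call to $\bc$ is mapped to $\perp$.

\begin{algorithm}
\caption{A protocol for $\hh(T,L)$ with at most $r-1$ rounds}\label{alg:scan}
\begin{algorithmic}[1]
\Procedure{$\scan$}{$r$}
\State Split $[T]$ into consecutive blocks of size $\lfloor(r-2)/2\rfloor$ (the last may be smaller)
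\State Take disjoint groups of users $U$ and $U'$, of the sizes required by Lemma~\ref{lem:bc}
\State $J\gets\bc\big(U',\ (1,u,\alpha)\mapsto\text{the block containing }u\big)$
\State $s\gets(1,\dots,1)\in[q]^{2T}$
\For{$u\in J$ in increasing order}
  \State $s_{2u-1}\gets\bc\big(U,\ (1,u,\alpha)\mapsto\alpha(s_{<2u-1})\big)$
  \State $s_{2u}\gets\bc\big(U,\ (2,u,\beta)\mapsto\beta(s_{<2u})\big)$
\EndFor
\State Output $s$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We prove correctness under a weak assumption on the data distribution, which we will need in Section~\ref{sec:test}.

\begin{theorem}\label{thm:scan}
For $r\ge4$, the protocol $\scan(r)$ is $\eps$-locally private, has at most $r-1$ rounds, and uses $O\big((\log(2+T/r)+\log L)/\eps^2\big)$ users. Suppose that the data distribution gives mass at least $0.24$ to each of $(1,t,\alpha)$ and $(2,t,\beta)$, and total mass at most $0.01$ to the other records of roles $1$ and $2$. Then the output is valid for $(t,\alpha,\beta)$ with probability at least $0.97$.
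\end{theorem}
\begin{proof}
\textbf{1. Rounds and users:} The number of rounds is at most $1+2\lfloor(r-2)/2\rfloor\le r-1$. There are at most $5T/r+1$ blocks, and a symbol has $O(\log L)$ bits. This gives the bound on $|U'|+|U|$.

\textbf{2. Privacy:} Suppose that user $i$ publishes $h$ signs in the transcript $\pi$. Whatever her record is, it is mapped to $\perp$ in all but at most one of these rounds. Hence $f_i^\pi(x)\in[2^{-h}(1-\tau),2^{-h}(1+\tau)]$ for all $x$, and privacy follows from~\eqref{eq:factor}.

\textbf{3. Correctness:} Condition on the transcript before any round. By~\eqref{eq:factor} the records are still independent, and the probability that a given user holds a given record has changed by a factor of at most $e^\eps\le e$. Since $0.24/e-0.01e\ge1/20$, Lemma~\ref{lem:bc} applies to the first broadcast and to the two broadcasts with $u=t$. If these three succeed, the output is valid.
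\end{proof}

\subsection{A Lower Bound for Protocols with Few Rounds}\label{sec:lb}

The lower bound holds for any fixed assignment of roles to users. It also allows extra users whose records say nothing about the instance.

\begin{theorem}\label{thm:lb}
Let $\A$ be an $\eps$-locally private protocol with $n$ users and at most $r$ rounds, where
\begin{equation}\label{eq:few}
\eps^2n\le\min\left\{L,\ \ln\frac{T}{rL^6}\right\}.
\end{equation}
Let $Z=(t,\alpha,\beta)$ be a uniformly random instance of $\hh(T,L)$. Suppose that one fixed set of users holds $(1,t,\alpha)$, a second fixed set holds $(2,t,\beta)$, and the records of the remaining users are jointly independent of $Z$. Then for every function $S=S(\Pi)\in[q]^{2T}$ of the transcript,
\[
\P[S\text{ is valid}]\le40/L^2.
\]
\end{theorem}

A bound on the information in the transcript cannot prove this by itself, because $\scan$ succeeds while revealing very little. Even two rounds suffice to learn which two symbols should follow the all-ones prefix at the true location. The difficulty is that the analyst must commit to \emph{one} string, which has to work for the many locations that she still considers possible. The proof turns this into a bound in three steps.
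\begin{enumerate}
\item \textbf{Short Lists}: Over the whole protocol, only a few items at the true location ever become likely to be accepted. Both relevant prefixes of a valid output must be among them.
\item \textbf{The Order of Discovery}: The first symbol must become likely before the second one does. Learning about $\beta$ at a prefix is of little use while $\alpha$ is still unlikely to accept that prefix.
\item \textbf{Premature Commitment}: When there are far fewer rounds than plausible locations, the first symbols at many locations along the output become likely in the same round. A prefix that reaches a later location already contains the second symbol at an earlier one. A counting argument shows that this leaves few choices for that symbol, and they are fixed too early to be right.
\end{enumerate}

We fix the public coins, since it suffices to prove the bound for each of their values. Split each round into two \emph{steps}: first the messages of the users who hold $(1,t,\alpha)$, and then all other messages. Let $\Pi_j$ be the transcript after $j$ steps, padded with empty steps so that $\Pi_{2r}=\Pi$. By~\eqref{eq:factor}, the probability $\P[\Pi_j=\pi\mid t,\alpha,\beta]$ is a function of $(t,\alpha)$ times a function of $(t,\beta)$. The first factor changes only at odd steps and the second only at even steps. This has two consequences.
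\begin{enumerate}
\item[(a)] Given $(\Pi_j,t)$, the rules $\alpha$ and $\beta$ are independent.
\item[(b)] The distribution of $\alpha$ given $(\Pi_j,t)$ changes only at odd steps, and that of $\beta$ only at even steps.
\end{enumerate}
For an item $v$, define the following function of $\Pi_j$:
\[
p_j(v)=\begin{cases}
\P[\alpha\text{ accepts }v\mid\Pi_j,\ t=u]&\text{if }v\text{ has length }2u-1,\\
\P[\beta\text{ accepts }v\mid\Pi_j,\ t=u]&\text{if }v\text{ has length }2u.
\end{cases}
\]
This is well defined because, by privacy, no transcript rules out any location. Call an item \emph{correct} if it has length $2t-1$ and is accepted by $\alpha$, or has length $2t$ and is accepted by $\beta$. For items of these two lengths, $p_j(v)$ is the probability of being correct given $(\Pi_j,t)$.

\subsubsection{Step 1: Short Lists}

Set $a=L^{-3}$ and $b=L^{-6}$. For \emph{every} location $u$, we build a list $A_u$ of items of length $2u-1$ and a list $B_u$ of items of length $2u$. Both start empty. At step $j=1,\dots,2r$, we add to $A_u$ the items $v$ not yet in it that have $p_j(v)\ge a$, and we add to $B_u$ the items $w$ not yet in it that have $p_j(w)\ge b$. Items are added in lexicographic order, and a list that reaches size $q$ is \emph{full} and takes no more. The additions at step $j$ are determined by $\Pi_j$. The \emph{weight} of a listed item is its value of $p_j$ at the step when it was added.

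\begin{claim}\label{clm:lists}
Each of $A_t$ and $B_t$ has expected total weight at most $5L$. Consequently $\E|A_t|\le5L/a$ and $\E|B_t|\le5L/b$.
\end{claim}
\begin{proof}
We treat $A_t$, and the proof for $B_t$ is the same. Whether $v$ enters $A_t$ at step $j$ is determined by $(\Pi_j,t)$. So the expected total weight is
\[
\sum_{j,v}\E\big[\one\{v\text{ enters }A_t\text{ at step }j\}\,p_j(v)\big]=\sum_{j,v}\P[v\text{ enters }A_t\text{ at step }j\text{ and is correct}],
\]
which is the expected number of items of $A_t$ that $\alpha$ accepts. If the list is built from an independent transcript $\Pi'$, then it is independent of $\alpha$. By Lemma~\ref{lem:rules}, $\alpha$ then accepts $4L$ or more of its items with probability at most $2e^{-4L}$. By Corollary~\ref{cor:decouple} and~\eqref{eq:few}, the same event has probability at most $\sqrt{2e^{-3L}}$ for the true transcript. The expectation is therefore at most $4L+q\sqrt{2e^{-3L}}\le5L$. The bound on $\E|A_t|$ follows because every weight is at least $a$.
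\end{proof}

\subsubsection{Step 2: The Order of Discovery}

\begin{claim}\label{clm:order}
With probability at least $1-5La$, there is no item $w$ that enters $B_t$ at a step $j$ with $p_j(w^-)<a$ and for which both $w^-$ and $w$ are correct.
\end{claim}
\begin{proof}
By (a), the probability given $(\Pi_j,t)$ that $w^-$ and $w$ are both correct is $p_j(w^-)\,p_j(w)$. So the expected number of such items is at most $a$ times the expected total weight of $B_t$. Now apply Claim~\ref{clm:lists}.
\end{proof}

\subsubsection{Step 3: Premature Commitment}

We now compare the lists of different locations. The analyst may consider some locations much more likely than others, so we only compare locations of similar probability. Let $\lambda_j(u)=\P[t=u\mid\Pi_j]$, and define the \emph{level} of $u$ at step $j$ to be $\lfloor\ln(T\lambda_j(u))\rfloor$. For a step $j$ and an integer $\ell$, let
\[
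M_{j,\ell}=\{v:\ v\text{ enters }A_u\text{ at step }j,\text{ for some }u\text{ whose level at step }j\text{ is }\ell\}.
\]
Call an item $w$ of even length a \emph{candidate} for $(j,\ell)$ if $w^-\in M_{j,\ell}$ and $w$ is a prefix of some member of $M_{j,\ell}$. Both $M_{j,\ell}$ and its candidates are determined by $\Pi_j$.

\begin{claim}\label{clm:cand}
With probability at least $1-5eLb/a$, there is no correct item $w$ that is a candidate for some $(j,\ell)$ with $p_j(w)<b$.
\end{claim}
\begin{proof}
We first show that there are at most $|M_{j,\ell}|$ candidates for $(j,\ell)$. Map each candidate to a shortest member of $M_{j,\ell}$ that extends it. Suppose that two different candidates $w$ and $w'$ are mapped to the same $v$. Both are prefixes of $v$, so we may assume that $w$ is a proper prefix of $w'$. Then $(w')^-$ is a member of $M_{j,\ell}$ that extends $w$ and is shorter than $v$, a contradiction. So the map is injective.

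Let $N_j$ be the number of items of length $2t$ that are candidates for $(j,\ell)$ for some $\ell$. A candidate for $(j,\ell)$ has length $2u$ for a location $u$ with $\lambda_j(u)<e^{\ell+1}/T$. A member of $M_{j,\ell}$ has length $2u-1$ for a location $u$ with $\lambda_j(u)\ge e^{\ell}/T$. Therefore
\[
\E[N_j\mid\Pi_j]\le\sum_\ell\frac{e^{\ell+1}}{T}|M_{j,\ell}|\le e\cdot\E[\text{number of items entering }A_t\text{ at step }j\mid\Pi_j].
\]
Summing over $j$ and using Claim~\ref{clm:lists} gives $\sum_j\E N_j\le e\,\E|A_t|\le5eL/a$. Given $(\Pi_j,t)$, a candidate of length $2t$ with $p_j(w)<b$ is correct with probability less than $b$. The claim follows by a union bound.
\end{proof}

It remains to show that the output usually passes through a candidate. This is the only place where we use the number of rounds. Whenever $S_{\le2u-1}\in A_u$, give the location $u$ the \emph{label} $(j,\ell)$, where $j$ is the step at which this item entered $A_u$ and $\ell$ is the level of $u$ at step $j$. Call $u$ \emph{last} if it has a label and no larger location has the same label. The set of last locations is a function of $\Pi$.

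\begin{claim}\label{clm:last}
$\P[t\text{ is last}]\le1/L^2$.
\end{claim}
\begin{proof}
We first bound the levels of $t$. The variable $X_j=T\lambda_j(t)$ is the likelihood ratio between the distribution of $(t,\Pi_j)$ and the product of its marginals. Write $\P'$ and $\E'$ for probability and expectation when the transcript is independent of the instance. Under $\P'$, the sequence $X_j$ is a nonnegative martingale with $X_0=1$.

Let $\sigma$ be the first step with $X_\sigma<e^{-L}$, if there is one. Then
\[
\P[\sigma\text{ exists}]=\sum_j\E'[X_j\one\{\sigma=j\}]\le e^{-L}.
\]
In the other direction, the maximal inequality gives $\P'[\max_jX_j>e^{2L}]\le e^{-2L}$, so Corollary~\ref{cor:decouple} gives $\P[\max_jX_j>e^{2L}]\le e^{-L/2}$. Outside these two events, the level of $t$ lies in $\{-L,\dots,2L\}$ at every step.

There are at most $2r(3L+1)\le8rL$ labels with a level in this range, and each belongs to at most one last location. Under $\P'$, the location $t$ is one of these with probability at most $8rL/T$. By Corollary~\ref{cor:decouple} and~\eqref{eq:few},
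\[
\P[t\text{ is last}]\le e^{-L}+e^{-L/2}+\sqrt{e^{\eps^2n}\cdot\frac{8rL}{T}}\le e^{-L}+e^{-L/2}+\sqrt{\frac8{L^5}}\le\frac1{L^2}.\qedhere
\]
\end{proof}

\subsubsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $V=S_{\le2t-1}$ and $W=S_{\le2t}$, so that $S$ is valid exactly when $V$ and $W$ are both correct. Consider the following five bad events.
\begin{enumerate}
\item $A_t$ or $B_t$ is full. By Claim~\ref{clm:lists} and Markov's inequality, this has probability at most $(5L/a+5L/b)/q\le10/L^2$.
\item $V$ is correct and $p_{2r}(V)<a$, or $W$ is correct and $p_{2r}(W)<b$. Since $V$ and $W$ are determined by $(\Pi,t)$, this has probability at most $a+b\le1/L^2$.
\item The conclusion of Claim~\ref{clm:order} fails. This has probability at most $5/L^2$.
\item The conclusion of Claim~\ref{clm:cand} fails. This has probability at most $14/L^2$.
\item The location $t$ is last. This has probability at most $1/L^2$.
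\end{enumerate}
These probabilities sum to less than $40/L^2$. Suppose for contradiction that $S$ is valid and no bad event occurs.

By events 1 and 2, $V$ enters $A_t$ at the first step $j$ with $p_j(V)\ge a$, and $W$ enters $B_t$ at the first step $j'$ with $p_{j'}(W)\ge b$. By Lemma~\ref{lem:rules}, $p_0\le2/q<b<a$ on every item. So the probability for $V$ strictly increases at step $j$, and the probability for $W$ strictly increases at step $j'$. By (b), $j$ is odd and $j'$ is even, and in particular $j\ne j'$.

If $j'<j$, then $p_{j'}(W^-)=p_{j'}(V)<a$, so event 3 occurs. Hence $j<j'$, which means that $p_j(W)<b$. The location $t$ has a label $(j,\ell)$ and is not last, so some $u>t$ has the same label. Then $V$ and $S_{\le2u-1}$ both lie in $M_{j,\ell}$, and $W$ is a prefix of the latter. Thus $W$ is a correct candidate for $(j,\ell)$ with $p_j(W)<b$. So event 4 occurs, a contradiction.
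\end{proof}

When records are drawn i.i.d., the roles of the users are independent of the instance, so we can condition on them and apply Theorem~\ref{thm:lb}. Hence no protocol that satisfies~\eqref{eq:few} solves $\hh(T,L)$.

\begin{corollary}\label{cor:short}
There is a constant $\gamma>0$ such that, for every sufficiently large $d$, some search problem on $d$-bit records has the following properties for all $\eps\in(0,1]$.
\begin{enumerate}
\item A fully interactive $\eps$-locally private protocol solves it with $O(\log(d)/\eps^2)$ users.
\item For every $1\le r\le2^{\gamma d}$, its sample complexity for $r$-round protocols is $\Theta(d/\eps^2)$.
\item If $\eps\ge2^{-\gamma d}$, its sample complexity for sequentially interactive protocols is $\Theta(d/\eps^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\hh(2^L,L)$, with $L=\Theta(d)$ small enough that records fit in $d$ bits. The first statement is Theorem~\ref{thm:scan} with $r=2T+2$. For the upper bounds in the other two, two disjoint groups of $O(d/\eps^2)$ users broadcast the two records in a single round.

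If $r\le2^{L/2}$, then the right side of~\eqref{eq:few} is at least $L/4$, so more than $L/(4\eps^2)$ users are needed. If $\eps\ge2^{-L/5}$, then a sequentially interactive protocol with at most $L/(4\eps^2)$ users has at most $2^{L/2}$ rounds, so the same bound applies.
\end{proof}

\section{Hypothesis Testing}\label{sec:test}

A testing problem is a pair $H_0,H_1$ of disjoint sets of distributions on $\X$. The protocol must decide which of them contains the data distribution. We first turn Hidden Handshake into a testing problem in which $H_0$ is convex. We then show that no such example exists when $H_0$ is a single distribution.

\subsection{Compound Hypothesis Testing}

We add two roles. Each holds a table that assigns a sign to every string. The product of the two tables equals the answer on valid strings and is unconstrained elsewhere. The users who hold the tables do not know the location.

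\begin{definition}
For $z\in\{\pm1\}$, an \emph{instance with sign $z$} consists of an instance $(t,\alpha,\beta)$ of $\hh(T,L)$ and two tables $F,G:[q]^{2T}\to\{\pm1\}$ such that $F(s)G(s)=z$ for every valid $s$. Its data distribution is uniform on the four records
\[
(1,t,\alpha),\qquad(2,t,\beta),\qquad(3,F),\qquad(4,G).
\]
Let $H_1$ be the set of data distributions of instances with sign $-1$. Let $H_0$ be the convex hull of the data distributions of instances with sign $+1$.
\end{definition}

\subsubsection{An Upper Bound for Tests with Many Rounds}

The test finds a valid string and looks it up in both tables. A preliminary check takes care of the mixtures in $H_0$.

\begin{theorem}\label{thm:test_ub}
For every $r\ge4$, an $\eps$-locally private protocol with at most $r$ rounds and $O\big((\log(2+T/r)+\log L)/\eps^2\big)$ users distinguishes $H_0$ from $H_1$ with probability at least $0.9$.
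\end{theorem}
\begin{proof}
Every distribution in $H_0\cup H_1$ gives mass $1/4$ to each role. For each role, draw $1000$ independent uniformly random functions $\chi:\X\to\{\pm1\}$ using the public coins. For each of them, let $\mu$ be the mean of $\chi(x)$ conditioned on $x$ having that role. This is four times the mean of a function bounded by $1$. By Example~\ref{ex:rr}, $O(1/\eps^2)$ users suffice to estimate all of these means to within $0.0005$, with probability $0.99$. We do this in parallel with the first round of $\scan(r)$, using separate users.

If some estimate has absolute value below $0.999$, we answer $H_0$. Otherwise, let $s$ be the output of $\scan(r)$. In one more round, two new groups of users run $\bc$ with the maps $(3,F)\mapsto F(s)$ and $(4,G)\mapsto G(s)$. We answer $H_0$ if the two results agree and $H_1$ if they differ. All groups are disjoint, so the protocol is $\eps$-locally private. For correctness, assume that the estimates are accurate and consider three cases.

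If the distribution is in $H_1$, then every $\mu$ is $\pm1$ and the check passes. By Theorem~\ref{thm:scan} and Lemma~\ref{lem:bc}, we answer $H_1$ with probability at least $0.95$.

Suppose that the distribution is in $H_0$ and that, for some role, every record has conditional probability at most $0.99$. For that role, $\E_\chi[\mu^2]$ is the sum of the squares of these probabilities, which is at most $0.99$. By Markov's inequality, $|\mu|\ge0.998$ with probability at most $0.994$. So the check answers $H_0$ with probability at least $1-0.994^{1000}\ge0.99$.

Finally, suppose that the distribution is in $H_0$ and every role has a record of conditional probability above $0.99$. By a union bound, the mixture puts weight more than $0.96$ on instances that contain all four of these records. So the four records form an instance with sign $+1$. Each has mass at least $0.24$, and all other records together have mass at most $0.01$. By Theorem~\ref{thm:scan} and Lemma~\ref{lem:bc}, we answer $H_0$ with probability at least $0.95$.
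\end{proof}

\subsubsection{A Lower Bound for Tests with Few Rounds}

A test does not have to output a valid string, and it may ask questions that involve every entry of a table. We show that this does not help. By Theorem~\ref{thm:lb}, no single string is likely to be valid given the transcript. So only a small fraction of what the analyst learns about each table concerns valid strings.

\begin{theorem}\label{thm:test_lb}
Let $\A$ be an $\eps$-locally private protocol with $n$ users and at most $r$ rounds that satisfies~\eqref{eq:few}. Then on some distribution in $H_0\cup H_1$, $\A$ is correct with probability at most $1/2+7/\sqrt L$.
\end{theorem}
\begin{proof}
Fix the public coins and the role of each user. Let $Z=(t,\alpha,\beta)$ be uniformly random, and let $\V=\V(Z)$ be its set of valid strings. We compare three experiments. In the \emph{reference} experiment, $F$ and $G$ are uniformly random tables, independent of each other and of $Z$. For $z\in\{\pm1\}$, experiment $z$ is the same except that $G$ is set equal to $zF$ on $\V$. Let $P_*$ and $P_z$ be the transcript distributions. We will show that
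\begin{equation}\label{eq:tv}
\tv{P_z}{P_*}\le\sqrt{40/L}\qquad\text{for both }z.
\end{equation}
Experiment $z$ always produces an instance with sign $z$. So for uniformly random $z$, the protocol is correct with probability at most $\frac12+\frac12\tv{P_{+1}}{P_{-1}}\le\frac12+\sqrt{40/L}$. Averaging over the coins and roles then proves the theorem.

From now on, all probabilities refer to the reference experiment. By~\eqref{eq:factor}, the probability of a transcript $\pi$ given $(Z,F,G)$ is a function of $Z$, times a function of $F$, times a function of $G$. Thus $Z$, $F$, and $G$ are independent given $\pi$. Let $\varphi$ and $\psi$ be the densities of $F$ and $G$ given $\pi$, relative to the uniform distribution. They are the second and third factors, rescaled to have mean $1$. Let $K_F(\pi)$ and $K_G(\pi)$ be the KL-divergences of these two conditional distributions from uniform, and let
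\[
\rho(\pi)=\max_s\P[s\in\V\mid\Pi=\pi].
\]
The tables are independent of $Z$, so Theorem~\ref{thm:lb} applies with $S(\pi)$ equal to the maximizing string. Together with Corollary~\ref{cor:decouple}, this gives
\begin{equation}\label{eq:two}
\E\rho(\Pi)\le40/L^2\qquad\text{and}\qquad\E[K_F(\Pi)+K_G(\Pi)]=I(F,G;\Pi)\le L.
\end{equation}

Let $\varphi_\V$ and $\psi_\V$ be the densities of the restrictions of $F$ and $G$ to $\V$, given $\pi$. They are obtained by averaging $\varphi$ and $\psi$ over the entries outside $\V$. In experiment $z$ those entries are still independent and uniform, so the factorization gives
\[
\frac{P_z(\pi)}{P_*(\pi)}=\E_{\V\mid\pi}\ \E_y\big[\varphi_\V(y)\,\psi_\V(zy)\big],
\]
where $y$ is uniform on $\{\pm1\}^\V$. For $c,c'\ge0$ we have $cc'\ge\min(c,1)\min(c',1)\ge1-(1-c)_+-(1-c')_+$. Moreover, $\E_y(1-\varphi_\V(y))_+$ is the total variation distance between the restriction of $F$ and the uniform distribution, and likewise for $G$. Given $\pi$, the set $\V$ is independent of the tables and contains each string with probability at most $\rho(\pi)$. Shearer's inequality, in the form of Lemma~\ref{lem:shearer}, therefore gives
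\[
1-\frac{P_z(\pi)}{P_*(\pi)}\le\sqrt{\frac{\rho(\pi)K_F(\pi)}2}+\sqrt{\frac{\rho(\pi)K_G(\pi)}2}\le\sqrt{\rho(\pi)\big(K_F(\pi)+K_G(\pi)\big)}.
\]
Since $\tv{P_z}{P_*}=\E\big(1-P_z(\Pi)/P_*(\Pi)\big)_+$, Cauchy--Schwarz and~\eqref{eq:two} yield~\eqref{eq:tv}.
\end{proof}

Our main result follows by choosing the parameters.

\begin{corollary}\label{cor:test}
For every sufficiently large integer $k$ and every $r\ge1$, there are a finite domain, a convex and compact set $H_0$, and a finite set $H_1$ such that the following hold for all $\eps\in(0,1]$.
\begin{enumerate}
\item An $\eps$-locally private protocol distinguishes $H_0$ from $H_1$ with $O(k/\eps^2)$ users and $r\cdot2^{O(2^k)}$ rounds. The hidden constants do not depend on $r$.
\item Every $\eps$-locally private protocol that distinguishes them in at most $r$ rounds has more than $2^k/\eps^2$ users.
\end{enumerate}
If $r\ge2^k/\eps^2$, then the lower bound holds for every sequentially interactive protocol.
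\end{corollary}
\begin{proof}
Take $L=2^k$ and $T=\lceil rL^6e^L\rceil$. The first statement is Theorem~\ref{thm:test_ub} with $2T+2$ rounds. The right side of~\eqref{eq:few} equals $L$, so the second statement follows from Theorem~\ref{thm:test_lb}. Finally, if $r\ge2^k/\eps^2$, then a sequentially interactive protocol with at most $2^k/\eps^2$ users has at most $r$ rounds.
\end{proof}

The upper and lower bounds also match between the two extremes.

\begin{corollary}
If $r\ge4$ and $L^7\le T/r\le e^L$, then the $r$-round sample complexity of both $\hh(T,L)$ and its testing version is $\Theta(\log(T/r)/\eps^2)$.
\end{corollary}
\begin{proof}
In this range $\log L=O(\log(T/r))$, and the right side of~\eqref{eq:few} is at least $\frac17\ln(T/r)$. Apply Theorems~\ref{thm:scan}, \ref{thm:lb}, \ref{thm:test_ub}, and~\ref{thm:test_lb}.
\end{proof}

\subsection{Testing a Simple Null Hypothesis}

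When $H_0$ is a single distribution, the analyst can simulate an interactive test under $H_0$ without any users. She can then read off from the simulated transcript which questions are worth asking.

\begin{theorem}\label{thm:simple}
Let $H_0=\{\D_0\}$ and let $H_1$ be any nonempty set of distributions. If a fully interactive $\eps$-locally private protocol distinguishes them with $n$ users, then a noninteractive $\eps$-locally private protocol distinguishes them with $O(n\log^2(2+\eps^2n))$ users.
\end{theorem}
\begin{proof}
Let $h^2(P,Q)=\frac12\sum_\pi(\sqrt{P(\pi)}-\sqrt{Q(\pi)})^2$, and recall that $\tv PQ^2\le2h^2(P,Q)$. As in~\cite{JMNR19}, we use Lemma 2 of Braverman et al.~\cite{BGMNW16}, which builds on Jayram~\cite{J09}.

\begin{lemma}[\cite{BGMNW16}]\label{lem:bgmnw}
Fix a protocol and two distributions $\D_0$ and $\D$, and let the records be independent. Let $P_0$ and $P_1$ be the transcript distributions when all records are drawn from $\D_0$ and from $\D$ respectively. Let $P^{(i)}$ be the transcript distribution when $x_i$ is drawn from $\D$ and the other records are drawn from $\D_0$. Then $h^2(P_0,P_1)\le C\sum_ih^2(P_0,P^{(i)})$ for an absolute constant $C$.
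\end{lemma}

Define a random query $g$ as follows. Draw a transcript $\pi\sim P_0$ of the given protocol and a uniformly random $i\in[n]$, and set
\[
g(x)=\frac1{e^\eps-1}\left(\frac{f_i^\pi(x)}{\E_{\D_0}f_i^\pi}-1\right).
\]
By privacy $g$ takes values in $[-1,1]$, and $\E_{\D_0}g=0$. Now fix $\D\in H_1$ and let $\Delta=\E_\D g$. By~\eqref{eq:factor}, $P^{(i)}(\pi)/P_0(\pi)=1+(e^\eps-1)\Delta$. Since $|\sqrt c-1|\le|c-1|$ for $c\ge0$,
\[
\sum_ih^2(P_0,P^{(i)})\le\frac n2(e^\eps-1)^2\,\E[\Delta^2].
\]
The protocol is correct with probability $2/3$, so $\tv{P_0}{P_1}\ge1/3$. By Lemma~\ref{lem:bgmnw}, $\E[\Delta^2]\ge\delta$, where $\delta=c_0/(\eps^2n)$ for an absolute constant $c_0>0$. In particular $\delta\le1$.

The typical size of $\Delta$ depends on $\D$, so we try every scale, following Levin~\cite{L87}. Let $J=\lceil\log_2(1/\delta)\rceil$. For each $j=0,\dots,J$, use the public coins to draw $m_j=\lceil6\cdot2^{-j}/\delta\rceil\le8\cdot2^{-j}/\delta$ independent queries. Estimate the mean of each to within $2^{-j/2}/3$, using separate users. We answer $H_1$ exactly when, for some $j$, an estimate at scale $j$ exceeds $2^{-j/2}/3$ in absolute value.

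There are at most $16/\delta$ queries. By Example~\ref{ex:rr}, all estimates are accurate with probability $0.9$ if each query at scale $j$ gets $O(2^j\log(2/\delta)/\eps^2)$ users. The total number of users is then
\[
O\left(\frac{(J+1)\log(2/\delta)}{\delta\eps^2}\right)=O\big(n\log^2(2+\eps^2n)\big).
\]
Under $\D_0$ every mean is zero, so accurate estimates lead to the answer $H_0$. Under $\D\in H_1$, let $\nu_j=\P[2^{-j-1}<\Delta^2\le2^{-j}]$. Then $\sum_{j\le J}2^{-j}\nu_j\ge\delta-2^{-J-1}\ge\delta/2$, so $\sum_jm_j\nu_j\ge3$. Hence with probability at least $1-e^{-3}$, some query at some scale $j$ has $|\Delta|>2^{-j/2}/\sqrt2$. Since $1/\sqrt2>2/3$, an accurate estimate of that query leads to the answer $H_1$. In both cases the error probability is at most $0.1+e^{-3}<1/3$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

\begin{proof}
Consider first a rule whose values are independent and uniform in $[q]$. It accepts each item with probability $1/q$. Given a set of at most $q$ items, group them by their prefix $v^-$. The rule accepts at most one item in each group, independently across groups, and the expected number of accepted items is at most $1$. A union bound over sets of $4L$ groups shows that it accepts $4L$ or more items with probability at most $1/(4L)!\le e^{-4L}$.

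Let $N\le2q^{2T}$ be the number of items, and let $\K$ consist of
\[
\lceil4e^{4L}q\ln(N+1)\rceil\le T\cdot2^{O(L)}
\]
independent rules of this kind. The lemma imposes at most $2(N+1)^q$ conditions. Each says that an event of probability at most $p$ holds for at most a $2p$ fraction of $\K$, where $p\in\{1/q,e^{-4L}\}$. In both cases $p\ge e^{-4L}$. By a Chernoff bound, each condition fails with probability at most $\exp(-p|\K|/3)\le(N+1)^{-4q/3}$. So with positive probability all of them hold.
\end{proof}

\section{Information Theory}

We use the following standard consequence of Shearer's and Pinsker's inequalities. Entropy is measured in nats.

\begin{lemma}\label{lem:shearer}
Let $Y$ be a random vector in $\{\pm1\}^N$ whose distribution has KL-divergence $K$ from uniform. For $I\subseteq[N]$, let $\delta_I$ be the total variation distance between the distribution of $Y_I$ and uniform. If $\V$ is a random subset of $[N]$ that contains each coordinate with probability at most $\rho$, then $\E\,\delta_\V\le\sqrt{\rho K/2}$.
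\end{lemma}
\begin{proof}
Let $\kappa_i=\ln2-H(Y_i\mid Y_{<i})\ge0$. By the chain rule, $\sum_i\kappa_i=K$. Conditioning does not increase entropy, so the divergence of $Y_I$ from uniform is $|I|\ln2-H(Y_I)\le\sum_{i\in I}\kappa_i$. By Pinsker's inequality, $\delta_I^2\le\frac12\sum_{i\in I}\kappa_i$. Hence $\E\,\delta_\V^2\le\rho K/2$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACFT19} J.~Acharya, C.~Canonne, C.~Freitag, and H.~Tyagi. Test without trust: Optimal locally private distribution testing. In \emph{AISTATS}, 2019.

\bibitem{ACLST22} J.~Acharya, C.~Canonne, Y.~Liu, Z.~Sun, and H.~Tyagi. Interactive inference under information constraints. \emph{IEEE Transactions on Information Theory}, 2022.

\bibitem{AJM20} K.~Amin, M.~Joseph, and J.~Mao. Pan-private uniformity testing. In \emph{COLT}, 2020.

\bibitem{ABB16} A.~Anshu, A.~Belovs, S.~Ben-David, M.~G\"o\"os, R.~Jain, R.~Kothari, T.~Lee, and M.~Santha. Separations in communication complexity using cheat sheets and information complexity. In \emph{FOCS}, 2016.

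\bibitem{B13} M.~Braverman. A hard-to-compress interactive task? In \emph{Allerton}, 2013.

\bibitem{BGMNW16} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem{BK18} M.~Braverman and G.~Kol. Interactive compression to external information. In \emph{STOC}, 2018.

\bibitem{BNS18} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.

\bibitem{DJW13} J.~Duchi, M.~Jordan, and M.~Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.

\bibitem{DR19} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

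\bibitem{F17} V.~Feldman. A general characterization of the statistical query complexity. In \emph{COLT}, 2017.

\bibitem{GKR16a} A.~Ganor, G.~Kol, and R.~Raz. Exponential separation of information and communication for Boolean functions. \emph{Journal of the ACM}, 2016.

\bibitem{GKR16b} A.~Ganor, G.~Kol, and R.~Raz. Exponential separation of communication and external information. In \emph{STOC}, 2016.

\bibitem{GYZ26} M.~Gao, P.~Yao, and Y.~Zhou. An almost tight compression for interactive communication. arXiv:2612.20520, 2026.

\bibitem{J09} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{RANDOM}, 2009.

\bibitem{JMNR19} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019. arXiv:1904.03564.

\bibitem{JMR20} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020. arXiv:1907.00813.

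\bibitem{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.

\bibitem{L87} L.~Levin. One-way functions and pseudorandom generators. \emph{Combinatorica}, 1987.

\bibitem{N91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.

\bibitem{RS18} A.~Rao and M.~Sinha. Simplified separation of information and communication. \emph{Theory of Computing}, 2018.

\bibitem{W65} S.~Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 1965.

\end{thebibliography}

\end{document}
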